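# When Can the Inverse Be Avoided? Sharp Thresholds for a Gauss-Seidel Algorithm for Potential Systems of Extended General Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noor et al. proposed a Gauss-Seidel algorithm for a system of extended general variational inequalities which never inverts the operators $h_1,h_2$. We ask how far these operators may be from the identity if the algorithm is to work for all closed convex sets and all starting points. We treat systems with $g_1=h_2$, $g_2=h_1$ and $T_i=F_i'\circ g_i$, where $I-h_i$ is $\theta$-Lipschitz with $\theta<1$, and the relaxation parameter is a constant $\omega\in(0,2)$. We find the exact threshold $\Theta(\omega)$ for $\theta$ when $\omega\notin(1.23,1.26)$, and locate it to within $0.007$ in that interval. Below the threshold, the iterates converge linearly if the $F_i$ are smooth and strongly convex and $\rho_1=\rho_2$ is small, and the residuals are square summable if $F_i=0$ and a solution exists. Above it, both statements fail in dimension at most four. In particular, $\Theta(1)=\sqrt2-1$, $\Theta(3/2)=0$ and $\sup\Theta=\sqrt3/2$. If the $h_i$ are gradients, every $\theta<1$ is allowed exactly when $\omega\le2/3$.

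## 1 Introduction

Projection methods for general variational inequalities naturally produce the value $h(x_{n+1})$ of an operator at the next iterate, so $h$ has to be inverted at every step. Noor et al. [10] avoided this for a system with six operators. Their Gauss-Seidel algorithm subtracts a multiple of the fixed point residual from each block in turn. The system was later studied for relaxed cocoercive operators by Kim [5].

It is natural to ask what is lost by not inverting. We study this question when $T_i$ has the form $F_i'\circ g_i$, as in the optimization applications of [10]. For strongly convex $F_i$ and small $\rho_i$, the scheme that inverts converges whenever the operators $I-h_i$ are contractions. The hypotheses of [10, Theorem 4] are far more restrictive. With equal relaxation parameters and $g_1=h_2$, they require $2\theta_{h_2}+\theta_{T_1}<1$. Here $\theta_{h_2}$ bounds the Lipschitz constant of $I-h_2$, and $\theta_{T_1}\to1$ as $\rho_1\to0$. Thus they allow only $h_2=I$ in the limit.

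We show that the true restriction for small $\rho_i$ lies between these extremes. Apart from a short interval of $\omega$, it is given by three algebraic arcs. They correspond to orbits of period three, orbits of period two, and rotating orbits in dimension four. The threshold is exact throughout the range $0<\omega\le1$ used in [10], both for general $h_i$ and for gradients.

For $h_i=I$, the algorithm is a nonlinear two-block SOR method. Linear positive definite systems allow every $\omega\in(0,2)$ [12]. For two contractions with constant $q$, the argument of Lehmann et al. [6, Theorem 3] allows $\omega<2/(1+q)$, and this bound tends to $1$ as $q\to1$. For projections onto arbitrary convex sets, we find that the exact limit for convergence of the residuals is $3/2$.

Our techniques have established sources. Weighting inequalities between iterates and checking the sum in the frequency domain goes back to Zames and Falb [13]; see also [7, 8]. Rotating polygonal counterexamples were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [3]. Pasechnyuk-Vilensky and Takáč [11] matched such weights against mixtures of rotations to obtain exact criteria for that method. Kharitenko and Scherer [4] proved a general exactness theorem for multiplier tests. Our contribution is the explicit solution for the present algorithm, which couples two projections with two operators that need not be gradients.

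## 2 Preliminaries and Basic Results

Let $\Omega_1,\Omega_2$ be nonempty closed convex subsets of a real Hilbert space $\mathcal H$, and let $\rho_1,\rho_2>0$ be given. The algorithm of [10] is designed to find $x,y$ with $h_1(y)\in\Omega_1$ and $h_2(x)\in\Omega_2$ such that

$$
\begin{aligned}
\langle\rho_1T_1x+h_1(y)-g_1(x),\,g_1(v)-h_1(y)\rangle&\ge0\quad\text{whenever }g_1(v)\in\Omega_1,\\
\langle\rho_2T_2y+h_2(x)-g_2(y),\,g_2(v)-h_2(x)\rangle&\ge0\quad\text{whenever }g_2(v)\in\Omega_2.
\end{aligned}\tag{1}
$$

**Definition 1.** Let $0\le\theta<1$. We call (1) a *potential system of class $\theta$* if $I-h_1$ and $I-h_2$ are $\theta$-Lipschitz and

$$g_1=h_2,\qquad g_2=h_1,\qquad T_i=F_i'\circ g_i,$$

where $F_1,F_2:\mathcal H\to\mathbb R$ are convex and differentiable.

The $h_i$ are then strongly monotone, Lipschitz continuous and bijective. We consider two special cases.

**I.** Both operators $\rho_iF_i'$ are $\sigma$-strongly monotone and $\Lambda$-Lipschitz, where $0<\sigma\le\Lambda$.

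**II.** $F_1=F_2=0$, and (1) has a solution.

We use two standard facts; see [1, 9].

**Lemma 1.** *For a nonempty closed convex set $\Omega$, we have $p=P_\Omega[z]$ if and only if $p\in\Omega$ and $\langle z-p,p-v\rangle\ge0$ for all $v\in\Omega$. The projection $P_\Omega$ is nonexpansive.*

**Lemma 2.** *If $\psi$ is convex and $\psi'$ is $L$-Lipschitz, then*

$$\psi(z)-\psi(z')\le\langle\psi'(z),z-z'\rangle-\tfrac1{2L}\|\psi'(z)-\psi'(z')\|^2.$$

**Definition 2.** Put $\Gamma(\omega)=\big(\sqrt{1+(2-\omega)^2}-1\big)/\omega$ and

$$
\Theta(\omega)=\frac3{2\omega}-1\quad\Big(\frac54\le\omega<2\Big),\qquad
\Theta(\omega)=\Gamma(\omega)\quad\Big(\omega_0\le\omega\le\frac54\Big).
$$

For $0<\omega\le\omega_0$, define $\Theta(\omega)>0$ parametrically by

$$
\omega=\frac{8c^2}{c^3+7c^2-c+1},\qquad
\Theta^2=\frac{(3c^2+1)(c-1)}{4c^2(c+1)},\qquad c\ge c_0=\sqrt{2+\sqrt5}.
$$

Here $\omega$ decreases with $c$, and $\omega_0=0.908\ldots$ is its value at $c_0$.

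The pair $(\omega,\theta)$ is *admissible* if $0\le\theta<\Theta(\omega)$ and, in case $1.23<\omega<1.26$, also $\omega(1+\theta)\le1.492$.

Since $\omega(1+\Theta(\omega))\le3/2$ on $(1.23,1.26)$, the extra condition removes an interval of $\theta$ of length less than $0.007$. The formulas also show that $\Theta<\sqrt3/2$ everywhere, and that $\Theta(\omega)\to\sqrt3/2$ as $\omega\to0$.

We now introduce more convenient coordinates. For $0<\tau<1$, put

$$
c=\frac2{\omega(1-\tau^2)}-1,\qquad r=\tau(c+1),\qquad\text{so that}\quad c\mp r=\frac2{\omega(1\pm\tau)}-1.
$$

Substitution shows that the three formulas for $\tau=\Theta(\omega)$ become, in order,

$$c=r+\tfrac13,\tag{2}$$

$$c^2=r^2+r,\tag{3}$$

$$r^2=\frac{(3c^2+1)(c^2-1)}{4c^2}.\tag{4}$$

On (2), the range $1.26\le\omega<3/2$ corresponds to $0<r\le16/51$.

Equation (3) describes $\tau=\Gamma(\omega)$ for all $2/3<\omega\le5/4$, and along it $r$ decreases as $\omega$ increases. We have $r=1/3$ at $\omega=5/4$, $c>0.7$ at $\omega=1.23$, and $r=1$ at $\omega=1$. The curve meets (4) at $\omega_0$, where $r=(1+\sqrt5)/2$.

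Finally, let $t=\cos\varphi$, $s=\sin\varphi$, and let $\zeta,w\in\mathbb C$ satisfy

$$2is\,\zeta=\omega(w-e^{-i\varphi}).\tag{5}$$

Completing the square about $\zeta=1/(1-\tau^2)$ gives

$$
4s^2\big(\tau^2|\zeta|^2-|\zeta-1|^2\big)=\omega^2(1-\tau^2)\big(r^2s^2-|w-t-ics|^2\big).\tag{6}
$$

## 3 Applications

In this section, we show that potential systems describe approximation problems on the sets $h_i^{-1}(\Omega_i)$, which need not be convex.

**Example 1.** Given $e_1,e_2\in\mathcal H$ and $0\le\rho<1$, consider the problem of minimizing

$$(1-\rho)\|h_1(y)-h_2(x)\|^2+\rho\|h_1(y)-e_1\|^2+\rho\|h_2(x)-e_2\|^2$$

subject to $h_1(y)\in\Omega_1$ and $h_2(x)\in\Omega_2$. The problem is convex in the variables $h_1(y),h_2(x)$, so its first-order conditions are necessary and sufficient.

For $\rho>0$, these conditions form a system of type I, with $\rho_i=\rho$ and $F_i=\frac12\|\cdot-e_i\|^2$. For $\rho=0$, they form (1) with $F_i=0$. This is the best approximation problem of Cheney and Goldstein [2], with the two sets reached only through $h_1$ and $h_2$.

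## 4 Main Results

We first record the fixed point formulation.

**Lemma 3.** *A pair $(x,y)$ solves a potential system if and only if*

$$h_1(y)=S_1h_2(x),\qquad h_2(x)=S_2h_1(y),\qquad\text{where }S_i=P_{\Omega_i}(I-\rho_iF_i').$$

*A system of type I with $\Lambda^2<2\sigma$ has exactly one solution.*

*Proof.* The equivalence, which is [10, Lemma 4], follows from Lemma 1 because the $g_i$ are onto. If $\Lambda^2<2\sigma$, then $I-\rho_iF_i'$ is a contraction with constant $\sqrt{1-2\sigma+\Lambda^2}$. Apply Banach's theorem to $S_2S_1$. ∎

In the latter case, the inverting scheme $y_{n+1}=h_1^{-1}S_1h_2(x_n)$, $x_{n+1}=h_2^{-1}S_2h_1(y_{n+1})$ converges for every $\theta<1$. Its inverse-free counterpart is [10, Algorithm 1] with $\alpha_n=\beta_n=\omega$. We allow infeasible starting points, since the iterates need not remain feasible.

**Algorithm 1.** For given $x_0,y_0\in\mathcal H$, compute

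$$
y_{n+1}=y_n-\omega\{h_1(y_n)-S_1h_2(x_n)\},\qquad
x_{n+1}=x_n-\omega\{h_2(x_n)-S_2h_1(y_{n+1})\}.
$$

We call the expressions in braces the *residuals*. For $h_i=I$ and $F_i=0$, we obtain the following special case.

**Algorithm 2.** For given $x_0,y_0\in\mathcal H$, compute

$$y_{n+1}=(1-\omega)y_n+\omega P_{\Omega_1}[x_n],\qquad x_{n+1}=(1-\omega)x_n+\omega P_{\Omega_2}[y_{n+1}].$$

The convergence analysis rests on an inequality for arbitrary sequences $(z_k),(u_k)$ in $\mathcal H$. Put

$$d_k=z_{k+1}-z_{k-1},\qquad p_k=u_{k-1}+d_k/\omega,\qquad v_k=u_k-p_k,\tag{7}$$

$$
H_{k,j}=\frac{\tau^2\|z_k-z_{k-2j}\|^2-\|(z_k-u_k)-(z_{k-2j}-u_{k-2j})\|^2}{\omega^2(1-\tau^2)},\qquad
J_k=\frac{\langle u_k+u_{k-2},z_k-z_{k-2}\rangle}\omega.
$$

For nonnegative weights $a_1,a_{-1},a_{-2},b_1,b_2,\kappa$, define

$$
Q_k=b_1H_{k,1}+b_2H_{k,2}+\sum_{j\in\{1,-1,-2\}}a_j\langle v_k,p_k-p_{k-2j}\rangle+\kappa\big(J_k+2\langle v_k,p_k\rangle\big).
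$$

**Lemma 4.** *(a) Let $\omega\in(0,1.23]\cup[1.26,3/2)$ and $\tau=\Theta(\omega)$. There are weights with $b_1>0$ and $\kappa=0$ such that $\sum_{k\in\mathbb Z}Q_k\le0$ for all finitely supported sequences.*

*(b) Let $2/3<\omega<1$ and $\tau=\Gamma(\omega)$. The same inequality holds for some weights with $b_1=1$ and $0<\kappa<r$. For these weights there is also $C_1>0$ such that*

$$\sum_k\|v_k\|^2\le C_1\sum_k\big(\|d_k\|^2+\|u_{k+1}-u_{k-1}\|^2-Q_k\big).\tag{8}$$

*Proof.* By expanding in an orthonormal basis, we may assume that the sequences are real valued. By continuity, we may assume $u\not\equiv0$. Let $U(\varphi)=\sum u_ke^{-ik\varphi}$, and define $Z,P$ in the same way. By (7), $\zeta=Z/U$ and $w=P/U$ satisfy (5) almost everywhere.

Apply Parseval's identity. Apart from the factor $|U|^2$, the integrands are as follows, where the first line uses (6):

$$
\begin{aligned}
H_{k,j}&:\quad\frac{\sin^2j\varphi}{s^2}\big(r^2s^2-|w-t-ics|^2\big),\\
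\langle v_k,p_k-p_{k-2j}\rangle&:\quad2\sin^2j\varphi\,(\operatorname{Re}w-|w|^2)-\sin2j\varphi\,\operatorname{Im}w,\\
J_k+2\langle v_k,p_k\rangle&:\quad2t(\operatorname{Re}w-t)+2(\operatorname{Re}w-|w|^2).
\end{aligned}
$$

Hence $\sum Q_k=\frac1{2\pi}\int_0^{2\pi}|U|^2\Phi(w)\,d\varphi$, where

$$
\Phi(w)=N\big(r^2s^2-|w-t-ics|^2\big)+2\kappa t(\operatorname{Re}w-t)+2A(\operatorname{Re}w-|w|^2)-2B\operatorname{Im}w.\tag{9}
$$

Here $N=b_1+4b_2t^2$, $A=\kappa+s^2\alpha$ and $B=st\beta$, with

$$\alpha=a_1+a_{-1}+4a_{-2}t^2,\qquad\beta=a_1-a_{-1}+2a_{-2}(1-2t^2).$$

Put $m=c^2-r^2$. Completing the square gives

$$
\Phi(w)=\frac W{N+2A}-(N+2A)|w-w_*|^2,\qquad
w_*=\frac{(N+\kappa)t+A+i(Ncs-B)}{N+2A},\tag{10}
$$

$$W=\big((N+\kappa)t+A\big)^2+(Ncs-B)^2-(N+2A)\big((N+2\kappa)t^2+Nms^2\big).$$

It suffices to choose weights for which $W\le0$ on $-1\le t\le1$. When $\kappa=0$, we have $W=s^2G$, where

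$$G=s^2\alpha^2+t^2\beta^2+r^2N^2-2N\alpha(t^2+ms^2)+2Nt(\alpha-c\beta).$$

Weights not mentioned below are zero.

*Case 1: curve (4).* Take $b_1=1$ and $a_{\pm1}=\beta(c\pm1)/2$, with $\beta=(c^2-1)/(2c)$. Then $\alpha=c\beta$ and $m=(c^2+1)^2/(4c^2)$. Thus

$$G=s^2(c^2\beta^2-2mc\beta+r^2)+t^2(\beta^2-2c\beta+r^2),$$

and both brackets vanish.

*Case 2: curve (3), with $1\le c\le c_0$.* Take the same weights with $\beta=r/c$. Then $\alpha=m=r$, and

$$G=\frac{r(r^2-r-1)}{1+r}\,t^2\le0.$$

*Case 3: curve (3), with $0.7\le c<1$.* Put $q=2(1-c)/c$, and take $b_1=1$, $b_2=q/4$, $a_1=r$, $a_{-2}=rq/4$. Then

$$N=1+qt^2,\qquad\alpha=rN,\qquad\beta=\frac{rN\xi}c,\qquad\text{where }\xi=\frac{1-cqt^2}N\in[0,1].$$

Since $1-\xi=q(1+c)t^2/N$, we obtain

$$G=rN^2t^2\Big(\frac{2q(1+c)t}N-R\Big),\qquad R=2-r-\frac{\xi^2}{1+r}.$$

Since $c+\xi=(1+c)/N$, the first term in the bracket has absolute value

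$$\lambda=\sqrt{8(1-c)(1+\xi/c)(1-\xi)}.$$

We show that $\lambda\le R$, regarding $c$ and $\xi$ as independent variables. As $r<2/3$, we have $R>11/15$, which settles $\xi=1$. For $\xi<1$, the bound $dr/dc=2c/(2r+1)<1$ gives $\partial_c\log R>-15/11$, whereas

$$\partial_c\log\lambda\le-\frac1{2(1-c)}\le-\frac53.$$

So $\lambda/R$ decreases with $c$, and it is enough to check $c=0.7$. There $0.36<r<0.361$, so $R>1.639-0.736\xi^2$, and

$$R^2-\lambda^2>0.28-1.03\xi+\xi^2>0.$$

*Case 4: curve (2), with $0<r\le16/51$.* Take $b_1=5$, $b_2=1$, $a_1=5r$, $a_{-2}=r$. Then $N=5+4t^2$, $\alpha=rN$ and $\beta=r(7-4t^2)$. Expansion gives

$$G=-\frac{2r}9(2t-1)^2\Big[(5+4t^2)(5-4t+8t^2)-3r(25-5t+6t^2+20t^3+8t^4)\Big].$$

The bracket is affine in $r$ and positive at $r=0$. At $r=16/51$ it equals

$$\tfrac1{17}\big[(5-26t)^2+t^2(248-592t+416t^2)\big],$$

which is positive because $592^2<4\cdot248\cdot416$. This proves (a).

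For (b), note that (3) holds with $r>1$. Take $b_1=1$, $\kappa=(r-1)/2$ and $a_{\pm1}=(r+1\pm c)/4$. Then $A=r-(r+1)t^2/2$ and $B=cst/2$, and expansion gives

$$W=-\frac{r+1}4\,t^2(1-t)(2r-1+t)\le0.$$

It remains to prove (8), which we check frequency by frequency. At $\varphi=\pi$ we have $W=1-r^2<0$. By (10), $|1-w|^2$ is therefore at most a constant times $-\Phi(w)$ in a neighborhood of $\pi$. Outside that neighborhood, $|1-e^{-i\varphi}|$ is at most a constant times $|s|$. There we use

$$U-P=(1-e^{-i\varphi})U-2isZ/\omega,$$

together with the fact that $2isU$ and $2isZ$ are the transforms of $u_{k+1}-u_{k-1}$ and $d_k$. ∎

We now turn to the convergence of Algorithm 1.

**Theorem 1.** *Let $(\omega,\theta)$ be admissible. There are $\varepsilon,C>0$, depending only on $\omega$ and $\theta$, such that the following hold for every potential system of class $\theta$ and all starting points.*

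*(i) For type I with $\Lambda^2\le\varepsilon\sigma$, Algorithm 1 converges R-linearly to the unique solution.*

*(ii) For type II and any solution $(x,y)$,*

$$\sum_{n\ge0}\big(\|x_{n+1}-x_n\|^2+\|y_{n+1}-y_n\|^2\big)\le C\big(\|x_0-x\|^2+\|y_0-y\|^2\big).\tag{11}$$

*In particular, the residuals are square summable.*

For fixed strongly convex $F_i$ with Lipschitz gradients, the condition in (i) holds whenever $\rho_1=\rho_2$ is small enough.

*Proof.* Suppose first that $\omega\notin(1.23,1.26)$. Put $\tau=\Theta(\omega)>\theta$ and take the weights of Lemma 4(a). We begin with type I and $\varepsilon\le1/2$, so that $\sigma\le\Lambda\le1/2$. Throughout, $C$ denotes constants depending only on $\omega$ and $\theta$.

*Step 1: notation.* Let $(x,y)$ be the solution, and put

$$z_{2n-1}=y_n-y,\quad z_{2n}=x_n-x,\quad u_{2n-1}=h_1(y_n)-h_1(y),\quad u_{2n}=h_2(x_n)-h_2(x).$$

For even $k$, define

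$$X_k=\Omega_1-h_1(y),\qquad e_k=h_2(x)-\rho_1F_1'(h_2(x))-h_1(y),$$

$$f_k(u)=\rho_1\big[F_1(h_2(x)+u)-F_1(h_2(x))-\langle F_1'(h_2(x)),u\rangle\big].$$

For odd $k$, interchange $1$ with $2$ and $x$ with $y$. In the notation (7), Algorithm 1 and Lemma 3 say that

$$p_k=P_{X_k}[e_k+u_k-f_k'(u_k)],\qquad0=P_{X_k}[e_k]\qquad(k\ge0).\tag{12}$$

In particular,

$$\|p_k\|\le\|u_k\|\le2\|z_k\|,\qquad\|p_k-p_{k-2j}\|\le2\|z_k-z_{k-2j}\|.\tag{13}$$

Fix $5\le M\le K$. Sums without limits run over $M\le k\le K$. Put

$$S=\sum\|d_k\|^2,\qquad E_k=\sum_{|l-k|\le5}\|z_l\|^2,\qquad E=E_M+E_K.$$

*Step 2: an upper bound.* Replace $z_k,u_k$ by zero outside $[M-5,K+5]$ and apply Lemma 4. The form $Q_k$ involves only indices within distance $5$ of $k$. So the terms with $M\le k\le K$ are unchanged, and the others total at most $CE$ in absolute value. Hence

$$\sum Q_k\le CE.\tag{14}$$

*Step 3: comparison with the solution.* By (12) and Lemma 1, $\ell_k:=-\langle e_k,p_k\rangle\ge0$, and

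$$\langle v_k,p_k\rangle\ge\ell_k+\langle f_k'(u_k),u_k-v_k\rangle\ge\ell_k+\sigma\|u_k\|^2-\Lambda\|u_k\|\|v_k\|.$$

Young's inequality and $\Lambda^2\le\varepsilon\sigma$ give

$$2\langle v_k,p_k\rangle\ge2\ell_k+\sigma\|u_k\|^2-\varepsilon\|v_k\|^2.\tag{15}$$

By (13) and (15), the quantity $V_k=\ell_k+f_k(p_k)$ satisfies $0\le V_k\le C\|z_k\|^2$.

Since $2\langle v_k,p_k\rangle=\|u_k\|^2-\|p_k\|^2-\|v_k\|^2$, inequality (15) also gives

$$\tfrac12\|v_k\|^2\le(1-\sigma)\|u_k\|^2-\|p_k\|^2.$$

On the other hand, (7) and Young's inequality give

$$\|p_k\|^2\ge\Big(1-\frac\sigma2\Big)\|u_{k-1}\|^2-\frac2{\sigma\omega^2}\|d_k\|^2.$$

Combining these two inequalities, summing, and multiplying by $2\sigma$, we obtain

$$\sigma\sum\|v_k\|^2+\sigma^2\sum\|u_k\|^2\le C(S+E).\tag{16}$$

*Step 4: a lower bound.* Let $\Delta=p_k-p_{k-2j}$. Since $p_{k-2j}\in X_k$, Lemma 1 and the convexity of $f_k$ give

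$$\langle v_k,\Delta\rangle\ge\langle f_k'(u_k)-e_k,\Delta\rangle\ge V_k-V_{k-2j}-\Lambda\|v_k\|\|\Delta\|.$$

The terms $V_k-V_{k-2j}$ telescope. By (13), (16) and the Cauchy-Schwarz inequality,

$$\sum\langle v_k,p_k-p_{k-2j}\rangle\ge-CE-C\sqrt\varepsilon\,(S+E).\tag{17}$$

Because $I-h_i$ is $\theta$-Lipschitz and $\theta<\tau$, we have $H_{k,2}\ge0$ and

$$H_{k,1}\ge\frac{\tau^2-\theta^2}{\omega^2(1-\tau^2)}\|d_{k-1}\|^2.$$

Thus $\sum Q_k\ge(\delta-C\sqrt\varepsilon)S-CE$ for some $\delta=\delta(\omega,\theta)>0$. Choose $\varepsilon$ so that $C\sqrt\varepsilon\le\delta/2$. Then (14), (16) and $(1-\theta)\|z_k\|\le\|u_k\|$ yield

$$\sum_{k=M}^K\big(\|d_k\|^2+\sigma^2\|z_k\|^2\big)\le C(E_M+E_K).\tag{18}$$

*Step 5: removal of $E_K$.* Suppose that $\Omega_1,\Omega_2$ are bounded, so that $(p_k)$ is bounded. We have

$$\|z_{k+1}\|\le(|1-\omega|+\omega\theta)\|z_{k-1}\|+\omega\|p_k\|.\tag{19}$$

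The coefficient of $\|z_{k-1}\|$ is less than $1$, since $c>r$ means $\omega(1+\tau)<2$. Hence $(E_K)$ is bounded. By (18), $\sum_{k\ge M}\|z_k\|^2<\infty$, so $E_K\to0$ and

$$\sum_{k\ge M}\big(\|d_k\|^2+\sigma^2\|z_k\|^2\big)\le CE_M.\tag{20}$$

For unbounded sets, consider any finite initial part of the orbit. Intersect both sets with a closed ball containing $h_1(y)$, $h_2(x)$ and all the projections computed in that part. This changes neither the solution nor that part of the orbit. Since $C$ does not depend on the sets, (20) holds in general.

*Step 6: conclusion.* Let $R_M=\sum_{k\ge M}\|z_k\|^2$. By (20),

$$R_{M+6}\le R_M\le C\sigma^{-2}(R_{M-5}-R_{M+6}).$$

Thus $R_M$ decreases geometrically, which proves (i).

By (13) and (19), the vectors $z_{-1},\dots,z_{10}$ have norm at most $C(\|z_{-1}\|+\|z_0\|)$. So (20) with $M=5$ proves (11) for type I, with a constant independent of $\sigma$.

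For type II, fix a solution $(x,y)$ and apply this result to

$$F_1=\tfrac12\|\cdot-h_2(x)\|^2,\qquad F_2=\tfrac12\|\cdot-h_1(y)\|^2,\qquad\rho_1=\rho_2=\sigma\le\varepsilon.$$

The pair $(x,y)$ also solves this system. As $\sigma\to0$, each of its iterates tends to the corresponding iterate for $F_i=0$. Passing to the limit in the finite partial sums of (11) proves (ii).

*Step 7: rescaling.* For any $\omega'>0$, the points $(\omega'/\omega)(x_n,y_n)$ are generated by Algorithm 1 with parameter $\omega'$ and operators $\tilde h_i(z)=h_i(\omega z/\omega')$. The operators $I-\tilde h_i$ are Lipschitz with constant

$$\theta'=\frac{|\omega-\omega'|+\omega\theta}{\omega'}.\tag{21}$$

If $1.23<\omega<1.26$ and $\omega(1+\theta)\le1.492$, take $\omega'=1.23$. Then

$$\omega'\theta'\le0.262<\sqrt{1.5929}-1=\omega'\Theta(\omega'),$$

and the case already proved applies. ∎

When the $h_i$ are gradients, the arc (4) is no longer an obstruction.

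**Theorem 2.** *Let $0<\omega\le1$ and $0\le\theta<\min\{1,\Gamma(\omega)\}$. Then the conclusions of Theorem 1 hold for all potential systems of class $\theta$ in which $h_1$ and $h_2$ are gradients.*

*Proof.* The case $\omega=1$ is part of Theorem 1. Let $2/3<\omega<1$, put $\tau=\Gamma(\omega)$, and take the weights of Lemma 4(b). Steps 1–3 and (17) are unchanged.

We can write $u_k=\phi_k'(z_k)$, where $\phi_k$ depends only on the parity of $k$ and $0\le\phi_k(z)\le\|z\|^2$. The function $\psi=\phi_k-\frac{1-\tau}2\|\cdot\|^2$ is convex, and its gradient is $2\tau$-Lipschitz. Lemma 2 at the points $z_k,z_{k-2}$ rearranges to

$$J_k+\frac1rH_{k,1}\ge\frac2\omega\big(\phi_k(z_k)-\phi_k(z_{k-2})\big).$$

The right side telescopes, and $H_{k,1}$ retains the positive weight $1-\kappa/r$ in $Q_k$. Using (15) and (17), we obtain, for some $\delta=\delta(\omega,\theta)>0$,

$$\sum Q_k\ge(\delta-C\sqrt\varepsilon)S-CE-\kappa\varepsilon\sum\|v_k\|^2.$$

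The truncation of Step 2, applied to (8), gives $\sum\|v_k\|^2\le C(S+E)-C_1\sum Q_k$. Therefore

$$(1-\kappa C_1\varepsilon)\sum Q_k\ge(\delta-C\sqrt\varepsilon)S-CE.$$

For small $\varepsilon$, this inequality, (14) and (16) give (18). Steps 5 and 6 now apply as before.

If $\omega\le2/3$, use (21) with $\omega'\downarrow2/3$. Then $\Gamma(\omega')\to1$, whereas $\theta'\to1-\frac32\omega(1-\theta)<1$. Rescaling preserves gradients, so the previous case applies. ∎

We next show that the thresholds cannot be raised.

**Theorem 3.** *Let $0<\omega<2$ and $0\le\theta<1$.*

*(i) If $\theta\ge\Theta(\omega)$, there is a potential system of class $\theta$ and type II, with $\dim\mathcal H\le4$ and $h_1=h_2$ linear, for which $\|x_{n+1}-x_n\|$ is a positive constant along some orbit.*

*(ii) If $\theta>\Theta(\omega)$, then for every sufficiently small $\rho_1=\rho_2=\rho>0$ there is such a system of type I, with $F_1=F_2=\frac12\|\cdot\|^2$.*

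*(iii) If $2/3<\omega\le5/4$, both statements hold with $\Gamma$ in place of $\Theta$ and with symmetric linear operators $h_1,h_2$, which may be different.*

*Proof.* We regard $\mathbb C$ and $\mathbb C^2$ as real Hilbert spaces. All sets below contain $0$, so $(0,0)$ is a solution.

Suppose that $s\ne0$ and that $w$ and $\zeta=1/\gamma$ satisfy (5). Then

$$z_k=e^{ik\varphi}/\gamma,\qquad u_k=e^{ik\varphi},\qquad p_k=we^{ik\varphi}\tag{22}$$

satisfy (7). They form an orbit $y_n=z_{2n-1}$, $x_n=z_{2n}$ for $h_i(z)=\gamma z$, provided that $p_k=S_1u_k$ for even $k$ and $p_k=S_2u_k$ for odd $k$. The steps of this orbit have constant positive length.

If $|w-t-ics|=r|s|$, then (6) shows that (5) defines a nonzero $\zeta$, and that $|1-\gamma|=\tau$.

*Two triangles ($\omega\ge5/4$).* Take $\varphi=\pi/3$ and $\gamma=\max\{1,3/(2\omega)\}$, so that $|1-\gamma|\le\theta$. By (5),

$$w=\frac12+i\frac{\sqrt3}2\Big(\frac2{\omega\gamma}-1\Big),\qquad0<\arg w\le\frac\pi6.$$

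Let $\Omega_1$ be the triangle with vertices $w$ and $we^{\pm2\pi i/3}$, and let $\Omega_2=e^{i\pi/3}\Omega_1$. The normal cone of $\Omega_1$ at $w$ consists of the vectors making an angle of at most $\pi/3$ with $w$. It contains $1-w=\bar w$, so $P_{\Omega_1}[1]=w$. By rotational symmetry, (22) is an orbit.

If $\theta>\Theta(\omega)$, we can choose $\gamma\in[1,1+\theta]$ with $3/2<\omega\gamma<2$. Then $\bar w$ lies in the interior of the cone, so $P_{\Omega_1}[1-\rho]=w$ for small $\rho$. This gives (ii).

*Two perpendicular lines ($2/3<\omega\le5/4$, $\tau=\Gamma(\omega)$).* Take $\varphi=\pi/2$ and $w=(r+ic)/(1+2r)$. By (3),

$$|w|^2=\operatorname{Re}w,\qquad|w-ic|=r.$$

The first identity says that $w$ is the projection of $1$ onto $\mathbb Rw$. Thus (22) is an orbit for $\Omega_1=\mathbb Rw$ and $\Omega_2=i\mathbb Rw$. The second identity gives $|1-\gamma|=\tau$.

Along this orbit, $h_2$ is evaluated only at $\pm z_0$, and $h_1$ only at $\pm iz_0$. We may therefore replace them by

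$$h_2(z)=z+(\gamma-1)\frac{z_0}{\bar z_0}\bar z,\qquad h_1(z)=z-(\gamma-1)\frac{z_0}{\bar z_0}\bar z.$$

These operators are symmetric and satisfy $\|I-h_i\|=|1-\gamma|$, as (iii) requires.

*Two planes in $\mathbb R^4$ ($\omega\le\omega_0$, $\tau=\Theta(\omega)$).* Since $c\ge c_0$, we can choose $\varphi\in(0,\pi/2]$ with

$$s^2=\frac{2(c^2+1)}{(c^2-1)^2}.$$

Use the weights of Case 1 of Lemma 4. Let $w_+$ and $w_-$ be the points $w_*$ of (10) for the angles $\varphi$ and $\varphi+\pi$. Explicitly,

$$w_\pm=\frac{\pm t+c\beta s^2+is(\pm c-\beta t)}D,\qquad D=t^2+c^2s^2=\frac{3c^2+1}{c^2-1}.$$

Direct calculation gives $1+4c^2s^2=D^2$ and

$$|w_\pm\mp(t+ics)|^2=\frac{\beta^2s^2(1+4c^2s^2)}D=\beta^2s^2D=r^2s^2.$$

The corresponding numbers $\gamma_\pm$ therefore satisfy $|1-\gamma_\pm|=\tau$.

In Case 1 we have $W=0$, so $\Phi$ vanishes at $w_*$ for both angles. The first term of (9) also vanishes there, and $B/A=t/(cs)$ for both angles. It follows that

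$$(1-w_\pm)\bar w_\pm=\Big(\frac t{cs}-i\Big)\operatorname{Im}w_\pm.$$

Since $0<\beta<c$, we have $\operatorname{Im}w_+>0>\operatorname{Im}w_-$. Choose $\eta>0$ with $\operatorname{Im}w_++\eta^2\operatorname{Im}w_-=0$, and put

$$u_k=e^{ik\varphi}\big(1,(-1)^k\eta\big),\qquad p_k=e^{ik\varphi}\big(w_+,(-1)^k\eta w_-\big).$$

The Hermitian product of $u_k-p_k$ and $p_k$ is zero. Hence $p_k$ is the projection of $u_k$ onto $\Omega_1=\mathbb Cp_0$ for even $k$, and onto $\Omega_2=\mathbb Cp_1$ for odd $k$. Each coordinate is a multiple of a sequence of the form (22). We thus obtain the required orbit for $h_1=h_2=\operatorname{diag}(\gamma_+,\gamma_-)$.

In the last two constructions the sets are subspaces. To obtain type I systems, keep the sets and the $u_k$, replace $p_k$ by $(1-\rho)p_k$, and define each $\gamma$ by (5) with $(1-\rho)w$ in place of $w$. Then $|1-\gamma|\to\tau<\theta$ as $\rho\to0$. This completes (ii) and (iii). ∎

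Say that an algorithm *succeeds* on a family of type II systems if its residuals tend to zero for every member and all starting points. Theorems 1–3 give the following.

**Corollary 1.** *Consider potential systems of type II, with $0<\omega<2$.*

1. *For $\omega\notin(1.23,1.26)$, Algorithm 1 succeeds on class $\theta$ if and only if $\theta<\Theta(\omega)$. For $\omega=1$, this reads $\theta<\sqrt2-1$.*
2. *Algorithm 1 succeeds on class $\theta$ for some $\omega$ if and only if $\theta<\sqrt3/2$.*
3. *For gradient operators $h_i$, it succeeds on every class $\theta<1$ if and only if $\omega\le2/3$.*
4. *Algorithm 2 succeeds on all pairs of closed convex sets whose distance is attained if and only if $\omega<3/2$.*

**Remark 1.** Suppose that both $h_i$ are $\mu$-strongly monotone and $L$-Lipschitz, with $L<2\mu$. Then $I-(\mu/L^2)h_i$ is Lipschitz with constant $\sqrt{1-\mu^2/L^2}<\sqrt3/2$. By the rescaling of Step 7 with $\omega'=\omega L^2/\mu$, the conclusions of Theorem 1 hold for all sufficiently small $\omega$.

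**Remark 2.** For $\theta>0$, the operators $F_i'$ in Theorem 1(i) cannot be replaced by arbitrary strongly monotone Lipschitz operators. Take $\Omega_i=\mathbb C$ and $\gamma=1-i\theta$, define $w$ by (5), and replace $\rho_iF_i'$ by multiplication by $1-w$. Then (22) is a nonconvergent orbit. However,

$$\sigma=\operatorname{Re}(1-w)\ge\frac{2\theta\sin\varphi}{\omega(1+\theta^2)},\qquad\Lambda=|1-w|=O(\varphi),$$

so $\Lambda^2/\sigma\to0$ as $\varphi\downarrow0$.

## 5 Conclusion

We have determined how far $h_1,h_2$ may be from the identity in the inverse-free Gauss-Seidel algorithm, for potential systems with $F_i=0$ or with smooth strongly convex $F_i$ and small $\rho_1=\rho_2$. For gradient operators $h_i$, under-relaxation always makes up for not inverting. For general operators, it does so uniformly over the class only up to the threshold $\sqrt3/2$.

Several questions remain open. We have not found the exact threshold for $1.23<\omega<1.26$, nor decided the boundary case $\theta=\Theta(\omega)$ for type I. For type II, we have proved convergence of the residuals and make no claim about convergence of the iterates. Unequal and variable relaxation parameters also need further study.
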